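\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\par\noindent{\bf Proof: }}{\hspace*{\fill}$\blacksquare$\par\medskip}

\newcommand{\AK}{\mathcal{A}_K}
\newcommand{\Comp}{\mathrm{Comp}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\KW}{\mathrm{KW}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\mux}{\mathrm{mux}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Cost of Making 0-Approximation Complete for Sensing-Free Plan Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
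The proof systems of Zhao and Shen are complete for the 0-approximation of $\AK$, but not for its exact semantics. In this paper a domain with $n$ fluents is enlarged, once and off-line, so that these systems prove exactly the true {\bf Knows} and {\bf Kwhether} statements about the original fluents. This is required for all sensing-free plans, of any length, and all initial conditions with at most $k$ unknown fluents. For every $\eps>0$, growth by a factor $\min\{2^{O(2^{(1+\eps)k})},(2en/k)^{2k}\}\,n^{O(1)}$ is sufficient. Conversely, for some $\delta>0$ and all $k\le\delta n$, an explicit domain needs $\min\{2^{2^{(1-\eps)k}-1},(n/k)^{\delta k}\}$ fluents. Hence the worst-case cost ceases to be polynomial at $k\approx\log\log n$. The lower bound needs no complexity assumption.
\end{abstract}

\section{Introduction}

An agent with incomplete knowledge has to make sure that its plan works in every state that it considers possible. Sets of states are expensive to handle, so the agent often records only which fluents are known to be true and which are known to be false. For the action language $\AK$ this is the \emph{0-approximation} of Son and Baral \cite{sb}. It lowers the complexity of planning \cite{bkt}, but it rejects some correct plans.

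Consider a panel with a main switch and a backup switch, both in unknown positions. The action $align$ moves the backup to the position of the main switch, and $test$ lights a lamp if the two agree. The plan
$$align;\ test$$
always lights the lamp. The 0-approximation misses this, because both switches are still unknown after $align$. We can repair the domain by adding a fluent $agree$, which $align$ sets and $test$ reads. The reasoning method stays as it was, and the plan becomes verifiable.

Zhao and Shen \cite{zs} gave Hoare-style proof systems for statements $\{X\}c\{Y\}$ and $\{X\}c\{\KW p\}$, and proved them sound and complete for the 0-approximation. Their domain descriptions contain no initial knowledge. This lets an agent work off-line, before it learns $X$, and compose stored proofs into longer ones. It is natural to ask whether a domain can also be \emph{repaired} off-line, so that the same systems become complete for the exact semantics, and what the repair costs.

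Several ways of restoring completeness are known. Son and Tu \cite{st} split the initial condition into cases, and Palacios and Geffner \cite{pg} compile such cases into new fluents. Both start from a given initial condition. In switching theory, a value missed by three-valued evaluation is called a \emph{hazard} \cite{huffman}. Ikenmeyer et al.\ \cite{ikl} remove all hazards with at most $k$ unknown inputs from a circuit, at a cost of $n^{O(k)}$. One cannot just apply such a construction to each action, since one unknown fluent may make all fluents unknown in a single step. Bund, Lenzen and Medina \cite{blm} treat arbitrarily long runs of a finite machine. Their overhead is exponential in its number of states, which here means $2^{O(2^n)}$.

We call an enlarged domain a \emph{$k$-completion} if it gives the exact answers about the original fluents, for every sensing-free plan and every $X$ that leaves at most $k$ fluents unknown. It may depend neither on the plan nor on which fluents are unknown. We prove the following for every fixed $\eps>0$.
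\begin{itemize}
\item Every domain $D$ with $n$ fluents has a $k$-completion of size
$$\min\{2^{O(2^{(1+\eps)k})},\ (2en/k)^{2k}\}\cdot n^{O(1)}\|D\|.$$
The first term is the main point: the degree of the polynomial does not depend on $k$.
\item There are $\delta>0$ and a domain of size $O(n^2)$ such that, for $k\le\delta n$, every $k$-completion has at least
$$\min\{2^{2^{(1-\eps)k}-1},\ (n/k)^{\delta k}\}$$
fluents, however complicated its actions are.
\end{itemize}
Thus the cost is doubly exponential in $k$, until it becomes cheaper to list all choices of the unknown fluents. This is so although only $2^k$ states are ever possible. The second exponential comes from asking one fluent to report both truth and falsity. For {\bf Knows} queries on action sequences, with goals renamed, we show that the worst-case cost is $2^{\Theta(k)}$ up to polynomial factors. The exclusion of sensing is explained in Remark \ref{rem-sensing}.

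Section 2 recalls the language and relates the 0-approximation to circuits. Section 3 defines completions and proves the bounds, first for {\bf Knows} and then for {\bf Knows-Whether}. Section 4 concludes and discusses related work.

\section{The Language $\AK$}

This section fixes notation for the sensing-free part of $\AK$ \cite{sb} and collects the lemmas needed later. Logarithms have base 2 unless another base is shown.

\subsection{Syntax of $\AK$}

A \emph{literal} is a fluent or its negation. A \emph{domain} $D$ is a finite set of propositions
$$a\ {\bf causes}\ p\ {\bf if}\ P,\qquad {\bf executable}\ a\ {\bf if}\ P,$$
where $a$ is an action, $p$ is a literal and $P$ is a set of literals. If two propositions give an action opposite effects, their conditions must contain opposite literals. The size $\|D\|$ counts occurrences of symbols. We write $F=\{f_1,\dots,f_n\}$ for the fluents of $D$, and assume $n\ge2$ and $1\le k\le n$.

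\emph{Plans} are built from actions and the empty plan by composition $c_1;c_2$ and by
$${\bf case}\ \varphi_1\to c_1.\ \cdots.\ \varphi_r\to c_r.\ {\bf endcase},$$
where the $\varphi_i$ are mutually exclusive conjunctions of literals. A plan without {\bf case} is called a \emph{word}. Except in Remark \ref{rem-sensing}, no domain or plan contains sensing actions.

\subsection{0-Approximation and Exact Semantics}

An \emph{a-state} is a consistent set $X$ of literals. It makes each fluent true, false or unknown. An effect $p$ of $a$ with condition $P$ is \emph{certain} in $X$ if $P\subseteq X$, and \emph{possible} if no member of $P$ is false in $X$. The result of $a$ is the a-state
$$\Res_0(a,X):=\{p\mid (p\in X\mbox{ or $p$ is certain), and $\neg p$ is not possible}\}.$$
We write $X\cdot c$ for the result of a plan under the 0-approximation. Thus $X\cdot a=\Res_0(a,X)$ if $X$ contains some executability condition of $a$, and $X\cdot(c_1;c_2)=(X\cdot c_1)\cdot c_2$. A case plan follows the branch whose condition is true in $X$. If the required condition or branch does not exist, the result is undefined.

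We use the systems PR$^0_D$ and PRKW$^0_D$ of Zhao and Shen, with derivability written $\vdash_0$, only through the following facts.

\begin{lemma}[\cite{zs}, Lemmas 2.1--2.2 and Theorems 3.1--3.4]\label{lem-zs}\
\begin{enumerate}
\item (Monotonicity) If $X\subseteq X'$ and $X\cdot c$ is defined, then $X'\cdot c$ is defined and contains $X\cdot c$.
\item $D\vdash_0\{X\}c\{Y\}$ if and only if $X\cdot c$ is defined and contains $Y$.
\item $D\vdash_0\{X\}c\{\KW p\}$ if and only if $X\cdot c$ is defined and contains $p$ or $\neg p$.
\end{enumerate}
\end{lemma}

A \emph{state} is an a-state without unknown fluents. We identify states with the vectors in $\Omega=\{0,1\}^n$, and write $\Comp(X)$ for the set of states containing $X$. For a state $x$, the a-state $x^a:=\Res_0(a,x)$ is again a state. Let $\ex_a(x)$ say that $a$ is executable in $x$.

A \emph{belief} is a non-empty set $B\subseteq\Omega$. For a Boolean function $\psi$ on $\Omega$, the value $\psi(B)$ is true if $\psi$ holds throughout $B$, false if it fails throughout $B$, and unknown otherwise. In the exact semantics, $B^a=\{x^a\mid x\in B\}$ is defined when $\ex_a(B)$ is true. This extends to $B^c$ as above, a case plan following the branch whose condition holds throughout the belief.

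We write $D\models\{X\}c\{Y\}$ if $\Comp(X)^c$ is defined and $Y$ holds throughout it. We write $D\models\{X\}c\{\KW p\}$ if it is defined and $p$ is constant on it.

\subsection{Circuits}

Our circuits have constants, negations, and binary gates $\wedge$ and $\vee$. They are evaluated on a-states in Kleene's logic: $\wedge$ and $\vee$ are minimum and maximum in the order false $<$ unknown $<$ true, and $\neg$ reverses this order. A gate that is known in $X$ keeps its value in every $X'\supseteq X$. We refer to this also as monotonicity.

\begin{lemma}\label{lem-gates}
Given circuits $C_1,\dots,C_r$ and distinct fluents $g_1,\dots,g_r$, there is a word of new actions, using scratch fluents, which under the 0-approximation simultaneously assigns to each $g_i$ the value of $C_i$. There is also a word, called a guard, that is executable exactly when $C_1$ is true and changes only scratch fluents. The sizes are linear in $r$ and the sizes of the circuits.
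\end{lemma}
\begin{proof}
For literals $u,v$ and a literal $g$ on another fluent, take an always executable action $a$ with
$$a\ {\bf causes}\ g\ {\bf if}\ u,v;\qquad a\ {\bf causes}\ \neg g\ {\bf if}\ \neg u;\qquad a\ {\bf causes}\ \neg g\ {\bf if}\ \neg v.$$
If $u\wedge v$ is known, one of $g,\neg g$ is certain and the other is not possible. If it is unknown, both are possible. So $g$ receives the value of $u\wedge v$, whatever its old value was. Suitable choices of literals give disjunction, negation and copying, and unconditional effects give constants. Evaluate the gates in order into scratch fluents, and then copy the outputs. For a guard, end instead with an action whose executability condition is the output.
\end{proof}

By De Morgan's laws, a circuit $C$ of size $s$ has a \emph{positive form} $\widetilde C$. It has at most $2s$ gates, no negations, and a separate input for each literal. Since minimum and maximum preserve the order of truth values, we have the next lemma.

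\begin{lemma}\label{lem-positive}
Let $x$ be a state, and feed arbitrary truth values to $\widetilde C$. If $C(x)=1$ and the inputs for all literals in $x$ are true, the output is true. If $C(x)=0$ and the inputs for all literals outside $x$ are false, the output is false.
\end{lemma}

We also use the classical hazard-free multiplexer (see \cite{ikl})
$$\mux(f,g_0,g_1):=(\neg f\wedge g_0)\vee(f\wedge g_1)\vee(g_0\wedge g_1).$$
If $f$ has the known value $b$, it has the value of $g_b$. If $g_0$ and $g_1$ have the same known value, it has that value even when $f$ is unknown.

Finally, if $\|a\|$ is the size of the propositions about $a$, then $x\mapsto x^a$ and $\ex_a$ have circuits of size $O(\|a\|+n)$.

\section{Completions for 0-Approximation}

A \emph{translation} of $D$ consists of a domain $D^*$ whose fluents include $F$, an initializing plan $\iota$ of $D^*$, and a plan $a^*$ of $D^*$ for each action $a$ of $D$. Its size is the total size of these objects. The plan $c^*$ is obtained from $c$ by replacing each $a$ by $a^*$. Below, $X,Y,p$ always range over the original fluents, so the new fluents are initially unknown.

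\begin{definition}\label{def-completion}
A translation is a \emph{$k$-completion} of $D$ if, for every $X$ leaving at most $k$ fluents of $F$ unknown and for all $c,Y,p$,
\begin{align*}
D\models\{X\}c\{Y\}&\iff D^*\vdash_0\{X\}\,\iota;c^*\,\{Y\},\\
D\models\{X\}c\{\KW p\}&\iff D^*\vdash_0\{X\}\,\iota;c^*\,\{\KW p\}.
\end{align*}
\end{definition}

The bound $k$ concerns only the initial condition. Any number of fluents may become unknown during the plan.

\begin{remark}\label{rem-sensing}{\em
With sensing, the analogous requirement can fail for every translation, already at $k=1$. Let $a$ set $g$ to $u\vee v$, and let $s$ sense $g$. Put $X_1=\{\neg v,\neg g\}$ and $X_2=\{\neg u,\neg g\}$. After $a;s$, an exact reasoner knows whether $u$ holds if it started from $X_1$, and knows $\neg u$ if it started from $X_2$.

Suppose the translated plan is $d;s;d'$, where $d,d'$ are sensing-free and $d$ gives $g$ its correct value from every state. By monotonicity, $Z_i=X_i\cdot d$ leaves $g$ unknown and is contained in $(X_1\cup X_2)\cdot d$. So $Z_1\cup Z_2\cup\{g\}$ is consistent. In the 0-approximation, sensing only adds $g$ or $\neg g$. Thus $d'$ must produce $\neg u$ from $Z_2\cup\{g\}$. It must also decide $u$ from $Z_1\cup\{g\}$, and the value must be true, by comparison with the run from $X_1\cup\{u\}$. This contradicts monotonicity.}
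\end{remark}

Both of our lower bounds use the following domain.

\begin{example}\label{ex-dn}{\em
The domain $D_n$ has always executable actions $a_i,b_i$ for $1\le i\le n$. The action $a_i$ negates $f_i$. The action $b_i$ negates $f_i$ if all other fluents are true. Thus $\|D_n\|=O(n^2)$. Conjugating the $b_i$ by products of the $a_j$ gives the transposition along every edge of the cube $\Omega$. Hence the words of $D_n$ induce exactly the permutations of $\Omega$.}
\end{example}

\subsection{Weak Completions for {\bf Knows}}

We begin with a relaxation in which truth and falsity are reported separately. A translation is a \emph{weak $k$-completion} if it has a fluent $\hat p$ for each literal $p$, such that
$$D\models\{X\}c\{Y\}\iff D^*\vdash_0\{X\}\,\iota;c^*\,\{\hat Y\}$$
for all words $c$, all $Y$, and all $X$ with at most $k$ unknown fluents. Here $\hat Y=\{\hat p\mid p\in Y\}$.

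\begin{theorem}\label{thm-weak}
Every domain $D$ has a weak $k$-completion of size $O(4^kn^3\|D\|)$. For $k<n$, every weak $k$-completion of $D_n$ has at least $2^{k-1}(n-k)$ fluents.
\end{theorem}
\begin{proof}
We reason by cases on $k$ parities of the initial state. A random $k\times n$ matrix over $\F_2$ is invertible on $k$ given columns with probability greater than $1/4$. Since $2^n(3/4)^{3n}<1$, there is a list of $3n$ matrices such that any $k$ columns are independent in one of them.

For each listed $H$ and each $\sigma\in\F_2^k$, introduce a \emph{copy} consisting of one new fluent for each literal. For the literal $p$ that says $x_i=b$, the plan $\iota$ sets this fluent to
$$p\ \vee\bigvee_{\lambda\in\F_2^k:\ (\lambda H)_i=1}\Big[\sum_{l\ne i}(\lambda H)_l\,x_l=\lambda\sigma+b\Big].$$
Each parity circuit reads only variables with non-zero coefficients. For a circuit $C$, put
$$\langle C\rangle:=\bigvee_H\bigwedge_\sigma\widetilde C(\mbox{copy }(H,\sigma)).$$
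The plan $a^*$ starts with the guard $\langle\ex_a\rangle$. It then updates each copy by the positive forms of the circuits for the literals of $x^a$. Both $\iota$ and $a^*$ end by assigning $\langle p\rangle$ to each $\hat p$. Lemma \ref{lem-gates} gives the size bound.

Choose $H$ with independent columns at the unknown fluents of $X$. For each unknown $x_i$, some $\lambda H$ has coefficient 1 at $i$ and 0 at all other unknown fluents. So, for every $\sigma$, the true fluents of copy $(H,\sigma)$ include all literals of some state in $\Comp(X)$. By Lemma \ref{lem-positive}, they continue to include all literals of some state in the current belief $B$. Hence $\langle C\rangle$ is true whenever $C(B)$ is true, and every valid statement is derivable.

For the converse, monotonicity allows us to start from a state $x\in\Comp(X)$. In copy $(H,Hx)$, the fluents of all literals outside $x$ are false. By Lemma \ref{lem-positive} the same holds for the current state after each action. So $\langle C\rangle$ is false whenever $C$ fails in that state. Thus every derivable statement is valid.

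For the lower bound, fix $X$ with $k$ unknown fluents. In $D_n$, every set of $2^k$ states is $\Comp(X)^c$ for some word $c$. For two different such sets, some word makes $f_1$ true throughout the first but not throughout the second. So they must give different a-states of $D^*$. With $N$ fluents we obtain $3^N\ge\binom{2^n}{2^k}\ge2^{(n-k)2^k}$.
\end{proof}

\subsection{Completions for {\bf Knows-Whether}}

We return to Definition \ref{def-completion}, in which the original fluents carry the answers. The new difficulty is as follows. If one plan leads from a belief $B$ to $f$ and from $B'$ to $\neg f$, then by monotonicity the a-states representing $B$ and $B'$ must contain opposite literals. A single fluent therefore has to distinguish all of $B$ from all of $B'$.

\subsubsection{Upper Bound}

\begin{theorem}\label{thm-upper}
Fix $\eps\in(0,1)$. Every domain $D$ with $n$ fluents has a $k$-completion of size
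$$\min\{2^{O(2^{(1+\eps)k})},\ (2en/k)^{2k}\}\cdot n^{O(1)}\|D\|.$$
The implied constants depend only on $\eps$.
\end{theorem}

Put $M=2^k$. Every belief that arises has at most $M$ states. Let $h=\lceil M^{\eps/2}\rceil$ and $m=\lceil\log_hn\rceil$, and let $\F$ be a field of prime order $q$ with $M^2h\le q\le2M^2h$. We have $\log_hq\le2+4/\eps$ and $q^m\le q\,n^{\log_hq}$. Therefore
\begin{equation}\label{eq-size}
q^{O(Mh+m)}\le2^{O(M^{1+\eps})}n^{O(1)}.
\end{equation}

Fix $S\subseteq\F$ with $|S|=h$, and identify the fluents with distinct points of $S^m$. For a state $x$, let $P_x$ be the polynomial in $m$ variables, of degree less than $h$ in each, that equals $x_i$ at $f_i$ and vanishes on the rest of $S^m$. For each $t\in\F^m$, the value $P_x(t)$ is a linear form in $x_1,\dots,x_n$.

For $t\in\F^m$ and $A\subseteq\F$ with $1\le|A|\le M$, introduce a fluent $\tau_{t,A}$, called a \emph{tag}. It stands for the Boolean function
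$$\tau_{t,A}(x):=[P_x(t)\in A].$$
There are at most $q^{m+M}$ tags. For a belief $B$, let $[B]$ be the a-state that gives each original fluent and each tag $\tau$ the value $\tau(B)$. Note that $[B]\subseteq[\{x\}]$ for all $x\in B$.

\begin{lemma}\label{lem-init}
Each tag $\tau$ has a circuit of size $O(nq)$ over $F$ whose value in every a-state $X$ is $\tau(\Comp(X))$.
\end{lemma}
\begin{proof}
Let $\tau=\tau_{t,A}$ and $P_x(t)=\sum_i\lambda_ix_i$. For $z\in\F$, let $g_{n,z}$ be the constant $[z\in A]$, and put
$$g_{i-1,z}:=\mux(f_i,\ g_{i,z},\ g_{i,z+\lambda_i}).$$
On states, $g_{i,z}$ computes $[z+\sum_{l>i}\lambda_lx_l\in A]$. If this function is constant on $\Comp(X)$, then $g_{i,z}$ has that value in $X$. This follows by downward induction on $i$ from the two properties of $\mux$. If it is not constant, the gate is unknown by monotonicity. Take $g_{0,0}$ as the output.
\end{proof}

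The next lemma allows us to keep the tags exact after every action.

\begin{lemma}[Evaluation Lemma]\label{lem-eval}
Let $\psi:\Omega\to\{0,1\}$ have a circuit $C$ of size $s$. There is a circuit of size $q^{O(Mh+m)}(s+n)$ over the tags whose value in $[B]$ is $\psi(B)$ for every belief $B$ with $|B|\le M$.
\end{lemma}
\begin{proof}
Let $\mathcal U$ be the set of $M$-tuples of states satisfying $\psi$, and $\mathcal V$ the set of $M$-tuples of states falsifying it. For a tuple $u$ write $[u]=[\{u_1,\dots,u_M\}]$. For $U\subseteq\mathcal U$ and $V\subseteq\mathcal V$, a gate \emph{separates} $(U,V)$ if it is true in $[u]$ for all $u\in U$ and false in $[v]$ for all $v\in V$.

It suffices to separate $(\mathcal U,\mathcal V)$. Such a gate is correct when $\psi$ is constant on $B$, and in particular on singletons. In the remaining case it is unknown by monotonicity.

A pair with an empty side is separated by a constant. We have two further ways of building separators.
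\begin{description}
\item[Splitting.] If $U=\bigcup_iU_i$, $V=\bigcup_jV_j$, and $g_{ij}$ separates $(U_i,V_j)$, then $\bigvee_i\bigwedge_jg_{ij}$ separates $(U,V)$.
\item[Substitution.] Fix $a,b\le M$. Suppose that for each literal $p$ a gate $g_p$ separates
\begin{equation}\label{eq-subst}
(\{u\in U\mid p\in u_a\},\ \{v\in V\mid p\notin v_b\}).
\end{equation}
Then $\widetilde C$ with inputs $g_p$ separates $(U,V)$. This is Lemma \ref{lem-positive}, applied to the states $u_a$ and $v_b$.
\end{description}

List all index pairs as $(a_1,b_1),\dots,(a_r,b_r)$, where $r=M^2$. For $u\in\mathcal U$ and $v\in\mathcal V$ put
$$\Delta_l:=P_{u_{a_l}}-P_{v_{b_l}}.$$
The idea is to reach a point at which all $\Delta_l$ are non-zero, while keeping track of only two points at a time.

The \emph{view} of a tuple at $(t,t')\in\F^m\times\F^m$ is the list of values of its $M$ polynomials at $t$ and $t'$. A \emph{cell} at $(t,t')$ is specified by two views. It is the pair $(U,V)$ of all tuples in $\mathcal U$ with the first view and all tuples in $\mathcal V$ with the second. These views determine every $\Delta_l(t)$ and $\Delta_l(t')$. For $1\le j\le r$ and $0\le i\le m$, the cell has \emph{type} $(j,i)$ if
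\begin{itemize}
\item $\Delta_l(t)\ne0$ for all $l<j$,
\item $\Delta_j(t')\ne0$, and
\item $t$ and $t'$ agree in their first $i$ coordinates.
\end{itemize}
We construct separators for all cells of each type, in decreasing lexicographic order of types. Gates already constructed are reused.

\begin{enumerate}
\item Suppose $i=m$ and $j=r$. Then $t=t'$ and all $\Delta_l(t)$ are non-zero. Let $A=\{P_{u_1}(t),\dots,P_{u_M}(t)\}$, which is determined by the first view. No $P_{v_b}(t)$ lies in $A$. So $\tau_{t,A}$ separates the cell.

\item Suppose $i=m$ and $j<r$. Then $\Delta_1,\dots,\Delta_j$ are non-zero at $t$. Apply Substitution with $(a_{j+1},b_{j+1})$. If $p$ is a literal on the fluent $f$, then $\Delta_{j+1}(f)\ne0$ throughout the pair (\ref{eq-subst}). Split that pair according to the views at $(t,f)$. Each part with non-empty sides lies in a cell of type $(j+1,0)$, which already has a separator. This uses $O(s+nq^{4M})$ new gates.

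\item Suppose $i<m$. Consider the lines through $t$ and through $t'$ on which only coordinate $i+1$ varies. Split each side of the cell according to the restrictions of its $M$ polynomials to these two lines. Each side has at most $q^{2Mh}$ parts.

Fix a non-empty part on each side. This fixes $\Delta_1,\dots,\Delta_{j-1}$ on the first line and $\Delta_j$ on the second. They are non-zero polynomials in coordinate $i+1$, each of degree less than $h$. Together they have at most $M^2(h-1)<q$ roots. Choose $z\in\F$ that is a root of none, and change coordinate $i+1$ of both $t$ and $t'$ to $z$. The two parts determine the views at the new points, and so lie in one cell of type $(j,i+1)$. Splitting now gives a separator with $O(q^{4Mh})$ new gates.
\end{enumerate}

Finally, separate $(\mathcal U,\mathcal V)$ as in case 2, with $j=0$ and an arbitrary $t$. There are $r(m+1)$ types and at most $q^{2m+4M}$ cells of each type. The size bound follows.
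\end{proof}

\noindent{\bf Proof of Theorem \ref{thm-upper}: }
We give two translations. In each, after $\iota$ and after every $a^*$, each original fluent $f$ has the value $f(B)$, where $B$ is the current belief. Moreover, $a^*$ is executable exactly when $\ex_a(B)$ is true. Case plans then choose the same branches in both semantics. Induction on plans and Lemma \ref{lem-zs} show that the translation is a $k$-completion.

\emph{First bound.} We maintain the a-state $[B]$, apart from scratch fluents. The plan $\iota$ establishes it by Lemma \ref{lem-init}. For an action $a$, apply Lemma \ref{lem-eval} to $\ex_a$, and to $x\mapsto\tau(x^a)$ for every tag and original fluent $\tau$. These functions have circuits of size $O(\|a\|+nq)$. The plan $a^*$ uses the first resulting circuit as a guard and assigns the others to the respective $\tau$. This turns $[B]$ into $[B^a]$, and $|B^a|\le|B|\le M$. Lemma \ref{lem-gates} and (\ref{eq-size}) give the bound.

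\emph{Second bound.} We run the construction of \cite{ikl} along the whole plan. The plan $\iota$ saves the initial values of $F$. For all $k$-element sets $K,K'\subseteq F$ and each assignment $z$ to $K\cup K'$, it also makes a copy of $F$ in which $K\cup K'$ is overwritten by $z$. There are at most $\binom nk^24^k\le(2en/k)^{2k}$ copies. Each $a^*$ applies a circuit for $x\mapsto x^a$ to every copy.

To evaluate a function $\psi$, evaluate it on every copy. For each $K,K'$, select among the assignments $z$ by a tree of multiplexers controlled by the saved values of $K\cup K'$. Call the result $g_{K,K'}$. If $\psi(B)$ is known and $K\cup K'$ contains all initially unknown fluents, then $g_{K,K'}$ has the value $\psi(B)$.

Hence $\bigvee_K\bigwedge_{K'}g_{K,K'}$ is true when $\psi(B)$ is true, as one sees by choosing $K$. It is false when $\psi(B)$ is false, as one sees by choosing $K'$. Otherwise it is unknown, by monotonicity and the runs from the states in $\Comp(X)$. Use this circuit for the guard before the update, and for the original fluents after it. The total size is $O((2en/k)^{2k}n\|D\|)$.
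\hspace*{\fill}$\blacksquare$

\subsubsection{Lower Bound}

\begin{theorem}\label{thm-lower}
For every $\eps\in(0,1)$ there is $\delta>0$ such that, for $1\le k\le\delta n$, every $k$-completion of $D_n$ has at least
$$\min\{2^{2^{(1-\eps)k}-1},\ (n/k)^{\delta k}\}$$
fluents.
\end{theorem}

A completion may record anything about the initial state and the plan executed so far. Its fluents need not be functions of the current state, so we cannot just count the sets needed to separate beliefs. We use group theory to show that, on suitable words, the completion follows only a few trajectories.

We need three published results. Groups act on the right. For $T\subseteq\Omega$, the group $\Alt(T)$ consists of the even permutations of $\Omega$ that fix every point outside $T$.

\begin{lemma}[Jordan--Liebeck; see \cite{dm}, Theorem 5.2B]\label{lem-jordan}
Let $|\Omega|\ge10$ and $1\le r\le|\Omega|/4$. A subgroup of $\Sym(\Omega)$ of index less than $\binom{|\Omega|}{r}$ contains $\Alt(\Omega\setminus T)$ for some $T$ with $|T|<r$.
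\end{lemma}

\begin{lemma}[Babai's Unaffected Stabilizers Lemma \cite{babai}]\label{lem-babai}
Let $G$ be a permutation group of degree $d$. Let $\phi$ be a homomorphism from $G$ onto the alternating group $A_l$, where $l>\max\{8,2+\log d\}$. Call a point \emph{unaffected} if $\phi$ maps its stabilizer onto $A_l$. Then $\phi$ maps the pointwise stabilizer of the set of all unaffected points onto $A_l$.
\end{lemma}

\begin{lemma}[Shearer \cite{cgfs}]\label{lem-shearer}
Let $B_1,\dots,B_r$ be subsets of a finite set $B$ covering each element at least $\nu$ times. Every family $\mathcal J$ of subsets of $B$ satisfies $|\mathcal J|^\nu\le\prod_i|\{J\cap B_i\mid J\in\mathcal J\}|$.
\end{lemma}

\noindent{\bf Proof of Theorem \ref{thm-lower}: }
Choose $\gamma\in(0,1/2]$ with binary entropy at most $\eps$. Put $\delta=2^{-2/\gamma}$, so that $\delta\le\min\{\gamma/2,1/16\}$. Suppose a $k$-completion has $N<(n/k)^{\delta k}$ fluents. We shall prove $2N\ge2^{2^{(1-\eps)k}}$. Note that $n\ge16$, and that $N$ and $2^k$ are both at most $2^{n/16}$.

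\medskip\noindent\emph{Step 1: a group of words.}
Let $\mathcal S$ be the set of all a-states $x\cdot(\iota;w^*)$, where $x\in\Omega$ and $w$ is a word of $D_n$. These are all defined, and $|\mathcal S|\le3^N$. Words act on $\mathcal S$ by $Z\mapsto Z\cdot w^*$. By Definition \ref{def-completion}, restriction to $F$ maps $\mathcal S$ onto $\Omega$ and commutes with the action of words.

Take a word whose image on $\mathcal S$ is as small as possible. Let $w_0$ be a power of it that acts idempotently, and let $\mathcal S_0$ be the image of $w_0$. On $\Omega$ the word $w_0$ is an idempotent permutation, hence the identity. Thus
$$\mu_x:=x\cdot(\iota;w_0^*)\in\mathcal S_0$$
restricts to $x$.

By minimality, every word $w;w_0$ permutes $\mathcal S_0$. These permutations are closed under composition, so they form a group $G$ of degree at most $3^N$. Restriction to $F$ gives a homomorphism $\phi:G\to\Sym(\Omega)$. It is onto by Example \ref{ex-dn}.

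\medskip\noindent\emph{Step 2: supports.}
The stabilizer of $\mu_x$ has index at most $3^N$ in $G$. Its image therefore has index at most $3^N<(2^n/N)^N\le\binom{2^n}{N}$ in $\Sym(\Omega)$. By Lemma \ref{lem-jordan}, this image contains $\Alt(\Omega\setminus T_x)$ for some $T_x$ with $|T_x|<N$.

\medskip\noindent\emph{Step 3: an initial condition.}
Choose uniformly an a-state $X$ over $F$ with exactly $k$ unknown fluents, and let $B=\Comp(X)$. Given that $x\in B$, a state at Hamming distance $j$ from $x$ lies in $B$ with probability $\binom kj/\binom nj\le(k/n)^j$. Consider the pairs $x,y\in B$ at distance at least $\gamma k$ with $y\in T_x$. Their expected number is at most
$$2^kN(k/n)^{\gamma k}<2^k(k/n)^{\gamma k/2}\le1.$$
Fix $X$ for which there is no such pair.

For $x\in B$, let $B_x$ be the set of states of $B$ at distance less than $\gamma k$ from $x$. Then $T_x\cap B\subseteq B_x$. All $B_x$ have the same size $\nu$, and each state of $B$ lies in exactly $\nu$ of them. The entropy bound for Hamming balls gives $1\le\nu\le2^{\eps k}$.

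\medskip\noindent\emph{Step 4: moving states independently.}
For $y\in B$ choose pairwise disjoint sets $\Omega_y\ni y$ of size $2N+10$, such that $\Omega_y\setminus\{y\}$ avoids $B$ and all $T_x$ with $x\in B$. There is room, since $2^k(3N+10)\le2^n$.

Call $Z\in\mathcal S_0$ \emph{blind to $y$} if the image under $\phi$ of its stabilizer contains $\Alt(\Omega_y)$. These are exactly the unaffected points for the map from $\phi^{-1}(\Alt(\Omega_y))$ onto $\Alt(\Omega_y)$. Since $2N+10>\max\{8,2+\log3^N\}$, Lemma \ref{lem-babai} applies. It gives $g_y\in G$ such that
\begin{itemize}
\item $\phi(g_y)$ belongs to $\Alt(\Omega_y)$ and moves $y$, and
\item $g_y$ fixes every a-state that is blind to $y$.
\end{itemize}
If $x,y\in B$ and $y\notin B_x$, then $\Omega_y\cap T_x=\emptyset$, so $\mu_x$ is blind to $y$. Also, if $Z$ is blind to $y$, then so is $Zg_{y'}$ for $y'\ne y$. Indeed, the two stabilizers are conjugate by $g_{y'}$, and $\phi(g_{y'})$ commutes with $\Alt(\Omega_y)$.

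Order $B$, and for $J\subseteq B$ let $g_J$ be the product of the $g_y$, $y\in J$, in that order. When this product is applied to $\mu_x$, each factor with $y\notin B_x$ meets an a-state blind to $y$, and can be deleted. Hence
\begin{equation}\label{eq-local}
\mu_x\,g_J=\mu_x\,g_{J\cap B_x}\qquad(x\in B).
\end{equation}

\medskip\noindent\emph{Step 5: opposite literals.}
Choose a word $w_J$ that acts on $\mathcal S_0$ as $g_J$, and put
$$Z_J:=X\cdot(\iota;w_0^*;w_J^*).$$
The exact belief after $w_0;w_J$ contains one state from each $\Omega_y$ and nothing else. That state is $y$ if and only if $y\notin J$. So the beliefs for $J$ and for $\bar J=B\setminus J$ are disjoint. By Example \ref{ex-dn}, some word $v$ makes $f_1$ true throughout the first and false throughout the second. Consequently
$$f_1\in Z_J\cdot v^*,\qquad\neg f_1\in Z_{\bar J}\cdot v^*.$$
If $Z_J\cup Z_{\bar J}$ were consistent, monotonicity would put both literals into one a-state. So there is a literal $\ell$ of $D^*$ with $\ell\in Z_J$ and $\neg\ell\in Z_{\bar J}$. Since $X\subseteq x$ for $x\in B$, monotonicity also gives
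\begin{equation}\label{eq-clash}
\ell\in\mu_x\,g_J\quad\mbox{and}\quad\neg\ell\in\mu_x\,g_{\bar J}\qquad\mbox{for all }x\in B.
\end{equation}

\medskip\noindent\emph{Step 6: counting.}
For each literal $\ell$, let $\mathcal J_\ell$ be the family of all $J$ satisfying (\ref{eq-clash}). Suppose $J,J'\in\mathcal J_\ell$ and $J'\cap B_x=\bar J\cap B_x$. By (\ref{eq-local}), the a-state $\mu_xg_{J'}=\mu_xg_{\bar J}$ would contain both $\ell$ and $\neg\ell$. So no two traces of $\mathcal J_\ell$ on $B_x$ are complementary, and there are at most $2^{\nu-1}$ traces. Lemma \ref{lem-shearer} yields
$$|\mathcal J_\ell|\le2^{(\nu-1)2^k/\nu}.$$
By Step 5, the $2N$ families $\mathcal J_\ell$ together contain all $2^{2^k}$ subsets of $B$. Therefore $2N\ge2^{2^k/\nu}\ge2^{2^{(1-\eps)k}}$.
\hspace*{\fill}$\blacksquare$

\begin{corollary}
Fix $\eps\in(0,1)$. If $k\le(1-\eps)\log\log n$, every domain with $n$ fluents has a $k$-completion of polynomial size. If $k\ge(1+\eps)\log\log n$, every $k$-completion of $D_n$ has $n^{\Omega(\log\log n)}$ fluents.
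\end{corollary}
\begin{proof}
In the first case $2^{(1+\eps)k}\le\log n$, and Theorem \ref{thm-upper} applies. In the second case, a $k$-completion is also a $k'$-completion for $k'=\lceil(1+\eps)\log\log n\rceil$. For large $n$, apply Theorem \ref{thm-lower} to $k'$ with a parameter $\eps'$ such that $(1-\eps')(1+\eps)>1$.
\end{proof}

\section{Conclusions}

We have bounded, from above and below, the cost of repairing a domain off-line so that the proof systems of \cite{zs} become complete for the exact semantics of sensing-free plans. Weak completions for {\bf Knows} have polynomial size for $O(\log n)$ unknown fluents. When the original fluents must answer both kinds of query, polynomial size can be guaranteed only up to about $\log\log n$ unknown fluents.

The results can also be read in terms of hardware. A $k$-completion corresponds to a sequential circuit whose three-valued simulation stays exact on every fully specified input sequence, provided at most $k$ of the original registers start unknown. Cheng and Agrawal \cite{ca} studied state encodings that let three-valued simulation follow an initializing sequence. Codes in which one bit separates two small sets of states go back to asynchronous state assignment \cite{fgu}. Lemma \ref{lem-eval} provides such a code, for exponentially many states, together with small circuits that update it.

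The closest published bounds are those of \cite{ikl,blm}. Lemmas \ref{lem-init} and \ref{lem-eval} together also give a fixed-parameter bound for removing $k$-bit hazards from a single circuit, a question raised in \cite{blm}. We do not claim that this bound is optimal for a single circuit, because Theorem \ref{thm-lower} relies on plans of unrestricted length.

Several ideas in the proofs are borrowed. The copies in Theorem \ref{thm-weak} combine the tags of \cite{pg} with a device similar to Berkowitz's pseudo-complements \cite{berk}. The polynomials $P_x$ are the low-degree extensions used in proof checking \cite{bfls}. Splitting and Substitution are the circuit form of dag-like Karchmer--Wigderson protocols \cite{sokolov}, whose hazard-free version appears in \cite{iks}. Supports are familiar from lower bounds for symmetric computation \cite{bgs}. Here no symmetry is assumed: it is extracted from the action of long words.

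Three problems remain. One is to find the exact constant in the exponent of $(n/k)^{\Theta(k)}$. Another is to describe the individual domains that have small completions. The third is to find the least strengthening of the sensing rule that avoids the obstacle in Remark \ref{rem-sensing}.

\begin{thebibliography}{99}

\bibitem{babai}
L.~Babai. Graph isomorphism in quasipolynomial time. In {\em Proc.\ STOC}, 2016. Full version arXiv:1512.03547.

\bibitem{bfls}
L.~Babai, L.~Fortnow, L.~Levin, and M.~Szegedy. Checking computations in polylogarithmic time. In {\em Proc.\ STOC}, 1991.

\bibitem{bkt}
C.~Baral, V.~Kreinovich, and R.~Trejo. Computational complexity of planning and approximate planning in the presence of incompleteness. {\em Artificial Intelligence}, 122:241--267, 2000.

\bibitem{berk}
S.~Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.

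\bibitem{bgs}
A.~Blass, Y.~Gurevich, and S.~Shelah. Choiceless polynomial time. {\em Annals of Pure and Applied Logic}, 100, 1999.

\bibitem{blm}
J.~Bund, C.~Lenzen, and M.~Medina. Small hazard-free transducers. arXiv:1811.12369, 2018.

\bibitem{ca}
K.-T. Cheng and V.~D. Agrawal. Initializability consideration in sequential machine synthesis. {\em IEEE Transactions on Computers}, 41, 1992.

\bibitem{cgfs}
F.~Chung, R.~Graham, P.~Frankl, and J.~Shearer. Some intersection theorems for ordered sets and graphs. {\em Journal of Combinatorial Theory, Series A}, 43, 1986.

\bibitem{dm}
J.~D. Dixon and B.~Mortimer. {\em Permutation Groups}. Springer, 1996.

\bibitem{fgu}
A.~D. Friedman, R.~L. Graham, and J.~D. Ullman. Universal single transition time asynchronous state assignments. {\em IEEE Transactions on Computers}, C-18, 1969.

\bibitem{huffman}
D.~A. Huffman. The design and use of hazard-free switching networks. {\em Journal of the ACM}, 4, 1957.

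\bibitem{ikl}
C.~Ikenmeyer, B.~Komarath, C.~Lenzen, V.~Lysikov, A.~Mokhov, and K.~Sreenivasaiah. On the complexity of hazard-free circuits. {\em Journal of the ACM}, 66, 2019. arXiv:1711.01904.

\bibitem{iks}
C.~Ikenmeyer, B.~Komarath, and N.~Saurabh. Karchmer--Wigderson games for hazard-free computation. In {\em Proc.\ ITCS}, 2023. arXiv:2107.05128.

\bibitem{pg}
H.~Palacios and H.~Geffner. Compiling uncertainty away in conformant planning problems with bounded width. {\em Journal of Artificial Intelligence Research}, 35, 2009.

\bibitem{sokolov}
D.~Sokolov. Dag-like communication and its applications. In {\em Proc.\ CSR}, 2017.

\bibitem{sb}
T.~C. Son and C.~Baral. Formalizing sensing actions: a transition function based approach. {\em Artificial Intelligence}, 125:19--91, 2001.

\bibitem{st}
T.~C. Son and P.~H. Tu. On the completeness of approximation based reasoning and planning in action theories with incomplete information. In {\em Proc.\ KR}, 2006.

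\bibitem{zs}
X.~Zhao and Y.~Shen. Proof system for plan verification under 0-approximation semantics. arXiv preprint, August 2011.

\end{thebibliography}

\end{document}
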